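# Accelerated Gossip from Comparisons Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Binary Oracle gossip, two neighbours learn only which of them holds the larger value, and each moves by a predetermined stepsize. We show that on the $n$-cycle this algorithm can be polynomially faster than standard gossip. For every $\delta>0$ and large $n$, a positive stepsize sequence drawn in advance halves the error every $n^{2+\delta}$ iterations, with high probability. Standard gossip needs order $n^3$. No gossip algorithm improves the exponent $2$, and no predetermined relaxation of exact averaging improves the exponent $3$ in mean square.

## 1 Introduction

We study the average consensus problem in the randomized gossip model. Each node $i$ of a connected graph with $n$ nodes and $m$ edges holds a private value $c_i$, and all nodes must approach the mean $\bar c$. Every iteration selects one edge uniformly at random, and only its endpoints communicate. In standard gossip [3] they replace their values by their average. The mean squared error then contracts by $1-\alpha/(2m)$ per iteration, where $\alpha$ is the algebraic connectivity.

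To disclose less, Hanzely, Konečný, Loizou, Richtárik and Grishchenko [8] introduced the *Binary Oracle*. The endpoints learn only the order of their values. The larger value then drops by a stepsize $\lambda^t$, and the smaller rises by the same amount. For predetermined stepsizes they proved the rate $O(1/\sqrt k)$. For stepsizes computed from the global state they proved a linear rate, $m$ times slower than that of standard gossip. They asked whether the sublinear rate is necessary, and regarded the slowdown as the cost of the weaker oracle.

We settle this question on the cycle, one of the two topologies tested in [8]. There the unchanged algorithm converges geometrically with high probability, outruns standard gossip, and attains the best exponent available to any gossip method.

### 1.1 Background

*Sign-based consensus.* Sublinear rates for methods that use only signs of differences appear in [8, 17]. Geometric stepsize decay gives linear convergence for stochastic subgradient methods on sharp functions [4]. On the cycle, this approach gives order $n^3$ iterations per halving, the same diffusive scale as standard gossip.

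*Accelerated gossip.* The momentum methods of [6, 9] reach order $n^2$ on the cycle. They store additional variables and exchange real numbers. Olshevsky and Tsitsiklis [12] showed that smooth, time-invariant rules with one scalar per node cannot beat diffusion on the line. They asked what nonsmooth rules, or rules that switch between update functions, can achieve. The Binary Oracle keeps one scalar per node, but is discontinuous and time-varying.

*Acceleration by stepsizes.* Chebyshev stepsizes accelerate deterministic gradient descent on quadratics [16], and fractal orderings stabilize them [1, 10]. Our outer schedule borrows this idea. Theorem 13 shows that applying such stepsizes directly to randomized averaging does not work.

*Probabilistic tools.* The case $s=0$ of Lemma 2 follows from the classical stationary law of a reflected random walk [7, Chapter VI]. A related walk with a Gaussian fixed point is used for vector balancing in [11]. We use Lemma 2 as an intertwining in the sense of [14]. Lemma 4 follows the monotonicity-and-consistency argument of [2], and Lemma 6 is a potential argument in the spirit of [13].

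### 1.2 Main Contributions

**Acceleration without memory.** Theorem 11 gives stepsizes for which the Binary Oracle halves the maximum error every $n^{2+\delta}$ iterations. They are positive, independent of the data and of the selected edges, and may be public. Their distribution depends only on $n$, $\delta$ and a bound on the initial error. To our knowledge, this is the first acceleration of uniform randomized gossip with a single scalar state per node.

**Optimality and separation.** Every gossip algorithm needs $\Omega(n^2)$ iterations (Theorem 12). Averaging with arbitrary predetermined relaxation parameters needs $n^3/\operatorname{polylog} n$ (Theorem 13). Thus discarding the size of the difference and keeping its sign is what makes acceleration by stepsizes possible here.

**A Gaussian description of the oracle.** With Rayleigh stepsizes, a comparison step applied to a Gaussian perturbation of a state has exactly the law of a clipped averaging step plus Gaussian noise (Lemma 2). This lets us analyze a discontinuous process through a monotone one.

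| Method on the cycle | Extra memory | Iterations per halving | Source |
|---|---|---|---|
| Standard gossip | no | $n^3$ | [3] |
| Momentum gossip | yes | $n^2$ | [6, 9] |
| Binary Oracle, predetermined stepsizes | no | sublinear rate | [8, Thm 6] |
| Binary Oracle, global information | no | $n^4$ | [8, Thm 7] |
| **New:** Binary Oracle, predetermined stepsizes | no | $n^{2+\delta}$ | Thm 11 |
| **New:** averaging with any predetermined relaxation | no | at least $n^3$ | Thm 13 |

*Table 1: Complexity on the $n$-cycle, ignoring logarithmic factors.*

### 1.3 Measures of Success

Nodes are indexed by $\mathbb Z_n$, and edge $i$ joins nodes $i$ and $i+1$. We measure error in the maximum norm $\|\cdot\|$, and use the same symbol for its operator norm. A *sweep* is $n$ iterations.

Fix $\delta\in(0,1]$, let $n$ be large, and put $L=\lceil\log^2 n\rceil$. Constants $C$ depend only on $\delta$. We write $f\lesssim g$ or $f=\tilde O(g)$ when $\|f\|\le L^Cg$. A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability, uniformly in the initial state. A *time scale* is an integer in $[n^{\delta/2000},\sqrt n]$.

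For $y\in\mathbb R^{\mathbb Z_n}$ let

$$(\nabla y)_i=y_i-y_{i-1},\qquad (\Delta y)_i=\tfrac12(y_{i-1}+y_{i+1})-y_i,\qquad P_t=e^{t\Delta}.$$

The analysis measures smoothness by $N_T$ and errors by $E_T$, where

$$N_T(y)=\inf_{y=u+w}\Big(\|\Delta u\|+\frac{\|\nabla w\|}{\sqrt T}\Big),\qquad E_T(w)=\frac{\|w\|}{T}+\frac{\|\nabla w\|}{\sqrt T}.$$

**Lemma 1.** *Let $T$ be a time scale. The seminorm $N_T$ is nonincreasing in $T$, and*

$$\|\nabla y\|/n\le N_T(y)\le\min\{\|\Delta y\|,E_T(y)\}.$$

*If $N_T(y)\le s$ and $0<t\le T$, then*

$$\|P_ty-y\|\le Cs\sqrt{tT},\qquad \|\Delta P_ty\|\le Cs\sqrt{T/t},\qquad \|\nabla\Delta P_ty\|\le Cs\sqrt T/t .$$

*Proof.* Treat $u$ and $w$ separately. Use $\|\nabla u\|\le n\|\Delta u\|$, $\|P_tu-u\|\le t\|\Delta u\|$, $\|P_tw-w\|\le\sqrt t\|\nabla w\|$, and the standard heat kernel bounds $\|\nabla^kP_t\|\le Ct^{-k/2}$ for $k\le3$. ∎

### 1.4 Outline

Section 2 compares the Binary Oracle with clipped averaging. Section 3 constructs the stepsizes and states the complexity results. Section 4 concludes. The longer proofs are in the Appendix.

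## 2 Dual Analysis of the Binary Oracle

### 2.1 Primal and Dual Forms

The following is Algorithm 2 of [8], written for the cycle.

> **Algorithm 1 (Binary Oracle).** Set $x^0=c$. At iteration $t$, select an edge $i$ uniformly at random. If $x_i<x_{i+1}$, move $\lambda^t$ from node $i+1$ to node $i$. Otherwise move $\lambda^t$ from node $i$ to node $i+1$.

Write $x=\bar c\mathbf 1+\nabla y$, so that the error is $\|\nabla y\|$. Since $x_{i+1}-x_i=2(\Delta y)_i$, the dual form is

$$y_i\leftarrow y_i+\lambda^t\operatorname{sgn}(\Delta y)_i,\qquad \operatorname{sgn}0=-1 .$$

### 2.2 Clipped Gossip

Let $\operatorname{clip}(d,\lambda)=\max\{-\lambda,\min\{d,\lambda\}\}$. *Clipped gossip*, which is used only in the analysis, is the update

$$y_i\leftarrow y_i+\operatorname{clip}((\Delta y)_i,\lambda).$$

A stepsize is Rayleigh$(\sigma)$ if $\mathbb P(\lambda>r)=e^{-r^2/(2\sigma^2)}$.

**Lemma 2.** *Let $\lambda$ be Rayleigh$(\sigma)$ and let $Z\sim N(0,\sigma^2)$ be independent of it. For every $s\in\mathbb R$,*

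$$s+Z-\lambda\operatorname{sgn}(s+Z)\ \overset{d}{=}\ s-\operatorname{clip}(s,\lambda)+Z .$$

*Proof.* Assume $\sigma=1$ and $s\ge0$. Put $g(u)=e^{-u^2/2}$ and $h(u)=ug(u)g(z+u-s)$. After multiplication by $\sqrt{2\pi}$, the density of the left side at $z$ is

$$\int_{\max(0,-z)}^\infty h-\int_{-\infty}^{\min(0,-z)}h=\int_0^\infty h-\int_{-\infty}^{-z}h .$$

That of the right side is $\int_0^sh+g(s)g(z)$. They agree, because

$$\int_s^\infty h-\int_{-\infty}^{-z}h=-\int_0^\infty\frac{d}{dv}\big[g(s+v)g(z+v)\big]\,dv=g(s)g(z).\qquad∎$$

Let $S_t$ be the random map given by $t$ sweeps of clipped gossip with independent Rayleigh$(\sigma)$ stepsizes. Put $\Phi_ty=\mathbb E[S_ty]$.

**Lemma 3.** *Let $1\le t\le\sqrt n$.*

1. *The maps $S_t$ and $\Phi_t$ are odd, monotone and nonexpansive.*
2. *For all $y,y',i$ there is an integer random variable $X$ with $(\Phi_ty-\Phi_ty')_i=\mathbb E(y-y')_{i+X}$. It satisfies $|X|\le nt$, $\mathbb EX=0$, $\mathbb EX^2\le2Lt$, and $|X|\le L^2\sqrt t$ w.o.p. Consequently,*
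$$\|\Phi_t(u+z)-u-\Phi_tz\|\le2Lt\|\Delta u\|.$$
3. *W.o.p., $\|S_ty-\Phi_ty\|\lesssim\sigma\sqrt t$.*

On smooth states, clipped gossip follows the heat equation.

**Lemma 4.** *Let $T$ be a time scale, $1\le\ell\le T$, $\|\Delta u\|\le s\le\sigma$ and $\|\nabla\Delta u\|\le s/\ell$. For $t\le T$, w.o.p.*

$$\|S_tu-P_tu\|\lesssim T\big(s^2/\sigma+\sigma/\sqrt\ell\big).$$

*The same bound holds for $\Phi_tu$.*

### 2.3 Phases of the Binary Oracle

Lemma 2 requires Gaussian noise in the initial state, which the algorithm does not have. A short preparation replaces it. For a time scale $T$, define $\mathrm{Phase}(\sigma,T)$ to be the following run of Algorithm 1, with all stepsizes independent:

- $L$ preparation sweeps, with stepsizes uniform on $(0,\sigma T^{3/4})$;
- then $T$ sweeps with Rayleigh$(\sigma)$ stepsizes.

**Lemma 5.** *Run $\mathrm{Phase}(\sigma,T)$ from any $y$, and let $y^t$ be the state after $t$ Rayleigh sweeps. W.o.p., for all $0\le t\le T$,*

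$$\|y^t-\Phi_ty\|\lesssim\sigma T^{7/8}.$$

A phase also makes errors smooth. Below, $y'$ denotes the output of the run under discussion.

**Lemma 6.** *Let $T$ be a time scale.*

1. *If $\|y-u\|\le W$ and $\|\Delta u\|\le W/T$, then $\mathrm{Phase}(WL^3/T,T)$ gives, w.o.p., $\|y'-u\|\lesssim W$ and $\|\nabla(y'-u)\|\lesssim W/\sqrt T$.*
2. *Let $\gamma\le1$ be such that $\lceil\gamma T\rceil$ is a time scale. If $\|\Delta u\|\lesssim s$ and $\|y-u\|\lesssim\gamma sT$, then part 1 at scale $\lceil\gamma T\rceil$ gives $E_T(y'-u)\lesssim\sqrt\gamma\,s$.*

## 3 Accelerated Gossip via Binary Oracle

We build two operations from predetermined stepsizes: a heat step and a long gradient step. We then arrange the long steps in an accelerating order. Set

$$b=\lfloor n^{\delta/1000}\rfloor,\qquad T'=b^{480},\qquad T=b^{500},\qquad \mathbf H=-2T\Delta .$$

### 3.1 Heat Steps

**Lemma 7.** *Let $\tau\in[b,T]$ be an integer and let $N_\tau(y)\le s$.*

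1. *$\mathrm{Phase}(s\tau^{3/32},\tau)$ gives $\|y'-P_\tau y\|\lesssim s\tau^{31/32}$ w.o.p.*
2. *One further phase, of at most $\tau$ sweeps, gives $E_\tau(y'-P_\tau y)\le s\tau^{-1/70}$ w.o.p.*

*Proof.* Put $\gamma=\tau^{-1/32}$, $\sigma=s/\gamma^3$ and $u=P_{\gamma^2\tau}y$. By Lemma 1, $\|u-y\|\le C\gamma s\tau$, and Lemma 4 applies to $u$ with curvature bound $Cs/\gamma$ and $\ell=\gamma\sqrt\tau$. Its error is $\tilde O(s\tau(\gamma+\gamma^{9/2}))$. The error in Lemma 5 is $\tilde O(\gamma s\tau)$. Nonexpansiveness of $\Phi_\tau$ and $P_\tau$ proves part 1. For part 2, apply Lemma 6(2) around $P_\tau y$. ∎

### 3.2 Long Steps

During a heat step, the comparisons on an edge are slightly biased in the direction of the required flow. We amplify this bias by replacing a sparse random set of stepsizes by a very large value $\Lambda$. Each replacement creates a spike in $y$. Later phases spread the spikes into bumps and average them.

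To describe a bump, let $f_0$ be the unit vector at $0$, put $r=L^2\sqrt{T'}$, and use $\sigma=2L^4\Lambda/T'$ in $\Phi_{T'}$. Define

$$\varphi_i=\Lambda^{-1}\big(\Phi_{T'}(\Lambda f_0)\big)_i\,\mathbf 1\{|i|\le r\},\qquad \mu=\sum_i\varphi_i .$$

By scaling, $\varphi$ does not depend on $\Lambda$.

**Lemma 8.** *We have $0\le\varphi\le1$ and $\sqrt{T'}\lesssim\mu\lesssim\sqrt{T'}$.*

> **Algorithm 2 (Stepsizes for a long step).** Given $s>0$ and $\eta\ge1/L$, put $q=b^{-5}/\sqrt{T'}$ and $\Lambda=2\eta T/(\mu qb)$. Generate the following stepsizes, and multiply all of them by $s$.
>
> 1. *Polish.* Use Lemma 7(2) at the scales $\tau_1=T$, $\tau_{j+1}=\max\{b,\lceil\tau_j^{34/35}\rceil\}$, for as long as $\tau_j>b$.
> 2. *Read.* Draw the stepsizes of Lemma 7(1) at scale $b$. Independently mark each stepsize $\lambda$ with probability $\min\{1,q\lambda\}$. Replace every marked stepsize by $\Lambda$.
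> 3. *Spread.* Use $\mathrm{Phase}(2L^4\Lambda/T',T')$.
> 4. *Average.* Use Lemma 7(1) at scale $T$.
> 5. *Finish.* Use Lemma 6(2) at scale $T$ with $\gamma=b^{-1/32}$.

The input bounds passed to Lemmas 6 and 7 are the deterministic bounds found in Appendix B.2. No stage inspects the state.

**Lemma 9.** *Algorithm 2 generates $O(T)$ sweeps. If $N_T(y)\le s$, then w.o.p. Algorithm 1 with these stepsizes produces*

$$y'=(I-\eta\mathbf H)e^{-\mathbf H}y+w,\qquad E_T(w)\le b^{-1/70}\eta s .$$

The cost of a long step does not depend on its length $\eta$.

### 3.3 Complexity Results

Put $a=2-\delta/10^6$. For $k=\sum_jk_j2^j\ge1$ in binary, let $u_k=\sum_jk_j2^{-j-1}$. This is the van der Corput sequence. Let $2^{\nu(k)}$ be the largest power of two dividing $k$, and define

$$\eta_k=\kappa_0u_k^{-a},\qquad v_k=2^{a\nu(k)},\qquad g(k)=k^{-a},\qquad Q_{j,k}=\prod_{j<l<k}(I-\eta_l\mathbf H)e^{-\mathbf H}.$$

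For $\kappa_0\le1/4$ we have $\kappa_0\le\eta_k\le v_k$.

**Lemma 10.** *There is $\kappa_0\in(0,1/4]$, depending only on $a$, with the following property. Let $0\le j\le k-2$ and $k\le n^2$. Let $i$ maximize $\nu$ among the integers strictly between $j$ and $k$. Then*

$$\|\mathbf HQ_{j,k}\|\le n^{2-a}\big[g(k-j)+v_i\,g(i-j)\,g(k-i)\big].$$

Let $K$ be the smallest power of two with $K^a\ge n^2$. Define $A=2Ln^{2-a}$ and

$$G_k=g(k)+\frac1L\sum_{0<j<k}v_jG_j\,g(k-j).\tag{1}$$

> **Algorithm 3 (Stepsizes for an epoch).** Given $R>0$, concatenate the outputs of Algorithm 2 with $\eta=\eta_k$ and $s=AG_k\,nR/T$, for $k=1,\dots,K-1$.

The full stepsize sequence consists of independent epochs with parameters $R,R/2,R/4,\dots$. Let $k_0$ be the number of iterations in one epoch.

**Theorem 11.** *For every $\delta\in(0,1]$ and all sufficiently large $n$, we have $k_0\le n^{2+\delta}$, and there is a negligible $p_n$ such that the following holds. Run Algorithm 1 on the $n$-cycle with these stepsizes, from any $c$ with $\|c-\bar c\mathbf 1\|\le R$. For every $J\ge1$, with probability at least $1-Jp_n$,*

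$$\|x^{jk_0}-\bar c\mathbf 1\|\le2^{-j}R\qquad\text{for all }j\le J .$$

*Moreover, $\mathbb E\|x^{jk_0}-\bar c\mathbf 1\|^2\le(4^{-j}+p_n)R^2$ for $j\le n$.*

Probabilities here are over both the stepsizes and the selected edges. Accuracy $\epsilon$ is thus reached in $n^{2+\delta}\lceil\log_2(R/\epsilon)\rceil$ iterations, w.o.p. whenever $\log(R/\epsilon)$ is polynomially bounded in $n$.

### 3.4 Lower Bounds

The first bound is the usual locality argument. It allows arbitrary memory and messages.

**Theorem 12.** *For every gossip algorithm on the cycle and every $k\le n^2/16$, there is $c\in[-1,1]^n$ such that $|x_0^k-\bar c|\ge1/2$ with probability at least $1/2-o(1)$.*

*Proof.* Trace backwards the arc of nodes that can influence node $0$. Each end advances with probability $1/n$ per iteration. With probability $1-o(1)$, the arc therefore stays within distance $n/8$ of $0$. Set $c=0$ within that distance, and set all other values to $1$, or all to $-1$. On this event the two inputs give the same output at node $0$, while their means are $\pm(3/4+o(1))$. ∎

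Next consider *relaxed gossip*. On the selected edge $(i,j)$ it simultaneously sets

$$x_i\leftarrow x_i+\omega_t(x_j-x_i),\qquad x_j\leftarrow x_j+\omega_t(x_i-x_j).$$

The real numbers $\omega_t$ are arbitrary, and may be random, but are independent of the data and the selected edges. Standard gossip has $\omega_t=1/2$.

**Theorem 13.** *Suppose relaxed gossip on the cycle satisfies $\mathbb E\|x^k-\bar c\mathbf 1\|_2^2\le1/(2n)$ whenever $\|c-\bar c\mathbf 1\|_2\le1$. Then $k\ge n^3/(\log n)^{C}$ for an absolute constant $C$.*

By Theorem 11, the Binary Oracle meets the same requirement in $O(n^{2+\delta}\log n)$ iterations.

## 4 Conclusion

With the best predetermined stepsizes, the complexity exponent on the cycle is $2$ for comparisons and $3$ for relaxed averaging. One bit per interaction and one number per node suffice for the optimal exponent.

The result is asymptotic. Its constants are far too large for practical use, so we report no experiments, and we make no formal privacy claim. The proof uses monotonicity of clipped gossip in the dual variable, which is special to one dimension. Acceleration on grids and general graphs remains open, as does the existence of one deterministic stepsize sequence that works for all inputs.

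## Appendix A: Proofs for Section 2

We use the Azuma, Bernstein, bounded differences and Gaussian concentration inequalities [5]. We also use Šidák's inequality [15]: a centered Gaussian vector $\zeta$ satisfies

$$\mathbb P(|\zeta_i|\le\beta_i\text{ for all }i)\ge\prod_i\mathbb P(|\zeta_i|\le\beta_i).$$

A *chain* is an increasing sequence of iterations whose consecutive edges are equal or adjacent. A sweep is *regular* if it contains no chain of length $L$. This fails with probability at most $\binom nL(3/n)^{L-1}$, which is negligible.

In a regular sweep each edge is selected at most $L$ times. Over $t$ regular sweeps of either algorithm, a coordinate depends only on initial values and iterations within distance $Lt$.

A Rayleigh sweep is *good* if it is regular and all its stepsizes are at most $\sigma L$. This holds w.o.p., and a good sweep moves any state by at most $\sigma L^2$. Total stepsizes have polynomially bounded moments in units of $\sigma$. Hence negligible events change expected displacements by negligible multiples of $\sigma$.

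### A.1 Proof of Lemma 3

Oddness is clear. The function $\operatorname{clip}(\cdot,\lambda)$ is nondecreasing and $1$-Lipschitz. So the difference $f$ of two runs with the same edges and stepsizes evolves by $f_j\leftarrow f_j+\beta(\Delta f)_j$, for some $\beta\in[0,1]$ at each iteration.

Reading the iterations backwards expresses the final $f_i$ as an average of the initial $f_{i+X}$. Here $X$ is the displacement of a walk which, whenever the edge it occupies is selected, jumps to each neighbour with probability $\beta/2$. This proves part 1.

Given the edges and stepsizes, the walk is a martingale, and the iterations at which it may jump form a chain. There are at most $Lt$ of them if all sweeps are regular. Azuma's inequality, followed by averaging over edges and stepsizes, gives the claims about $X$. The last claim of part 2 follows from

$$\big|u_{i+X}-u_i-\tfrac12X(u_{i+1}-u_{i-1})\big|\le X^2\|\Delta u\|.$$

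For part 3, condition all sweeps to be good. They remain independent. By nonexpansiveness, replacing one of them changes $S_ty$ by at most $2\sigma L^2$. Apply the bounded differences inequality. ∎

### A.2 Proof of Lemma 4

We first show that for $k\le\lceil\ell\rceil$,

$$\|\Phi_ku-u-k\Delta u\|\lesssim ks^2/\sigma+sk^{3/2}/\ell.\tag{2}$$

Consider coordinate $0$ and put $d_0=(\Delta u)_0$. Start from $v=0$ on the cycle and run $k$ sweeps of

$$v_j\leftarrow v_j+\xi,\qquad \xi=\operatorname{clip}(d,\lambda),\qquad d=d_0+(\Delta v)_j .$$

One iteration changes the energy $\frac14\sum_j(\nabla v)_j^2$ by

$$\tfrac12\xi^2-\xi d+\xi d_0\le-\tfrac14\xi d+d_0^2,$$

where we used $\xi^2\le\xi d$. The energy starts at zero and is nonnegative. Summing over iterations gives $\sum\xi d\le4nkd_0^2$.

The mean of $\xi$ given $d$ is $\psi(d)=\int_0^de^{-z^2/(2\sigma^2)}dz$, and $|d-\psi(d)|\le Cd\psi(d)/\sigma$. The mean of $d$ over the selected edge is $d_0$. By rotation invariance,

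$$|\mathbb Ev_0-kd_0|\le Cks^2/\sigma .$$

Now lift the dynamics periodically to $\mathbb Z$. Let $\tilde u$ be the parabola that agrees with $u$ at $-1,0,1$. Clipped gossip started at $\tilde u$ is exactly $\tilde u+v$. Also $|u_j-\tilde u_j|\le Cs|j|^3/\ell$. The walk representation of Lemma 3 applies to the lift, and $\mathbb E|X|^3\lesssim k^{3/2}$. This proves (2).

We also have $\|P_ku-u-k\Delta u\|\le sk^{3/2}/\ell$, and every $P_tu$ satisfies the hypotheses on $u$. Split the run into $O(T/\ell)$ blocks of at most $\lceil\ell\rceil$ sweeps. By (2) and Lemma 3(3), a block started at the corresponding $P_tu$ makes error $\tilde O(\ell s^2/\sigma+\sigma\sqrt\ell)$ w.o.p. These errors add, by nonexpansiveness. Taking expectations gives the bound for $\Phi_t$. ∎

### A.3 Proof of Lemma 5

Scale so that $\sigma=1$, and put $M=T^{3/4}$. By a union bound, it suffices to treat coordinate $0$ at one time $t$.

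Fix an edge sequence with the following three properties:

- all sweeps are regular;
- every edge is selected during the preparation;
- the number $\theta=\mathbb E[(S_ty)_0\mid\text{edges}]$ is within $\tilde O(\sqrt T)$ of $(\Phi_ty)_0$.

These hold w.o.p., the last by Lemma 3(3) and Markov's inequality.

Let $r=LT+2$ and $I=\{i:|i|<r\}$. After the preparation, we may skip all iterations outside $I$ without changing coordinate $0$. Let $\omega$ be the vector of preparation stepsizes and $Y(\omega)$ the prepared state. Then $\|Y-y\|\le ML^2$.

Put $\kappa=L^4T^{3/4}$. Let $F(z)$ be the probability that $t$ Rayleigh sweeps of Algorithm 1, restricted to $I$ and started at $z$, leave coordinate $0$ farther than $ML^2+4L\sqrt{T\kappa}$ from $\theta$. This distance is $\tilde O(T^{7/8})$, so we must show that $\mathbb EF(Y)$ is negligible.

**Step 1: a Gaussian start.** Let $\zeta$ be an independent vector supported on $I$, with density proportional to $\exp(-\frac14\sum_i(\nabla\zeta)_i^2)$. It is a Gaussian bridge with $\operatorname{Var}\zeta_i\le r$. For $i\in I$, the variable $(\Delta\zeta)_i$ is standard normal and independent of $(\zeta_j)_{j\ne i}$.

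Apply Lemma 2 at each iteration. It shows that the restricted Algorithm 1 started at $Y+\zeta$ has the law of restricted clipped gossip started at $Y$, plus an independent copy of $\zeta$.

We have $\|S_tY-S_ty\|\le ML^2$. Changing each stepsize of one regular sweep by at most $h$ changes the output of clipped gossip by at most $Lh$. Hence $(S_ty)_0$ is $L\sqrt T$-Lipschitz in the stepsizes, for the Euclidean norm. A Rayleigh variable is the norm of a planar Gaussian vector, so Gaussian concentration gives

$$\mathbb EF(Y+\zeta)\le4e^{-2\kappa}.\tag{3}$$

**Step 2: shifting the preparation.** Suppose preparation iteration $k$ selects edge $e_k$. Let $\rho_k$ be the minimum of five numbers: $\omega_k$, $M-\omega_k$, and the values of $|\Delta y|$ at $e_k-1,e_k,e_k+1$ just after that iteration. Given the past, each is an affine function of $\omega_k$, or the absolute value of one, with slope at least $1/2$ in modulus. Therefore

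$$\mathbb P(\rho_k\le z\mid\omega_1,\dots,\omega_{k-1})\le Cz/M.\tag{4}$$

Put $\beta_i=\frac12\min\{\rho_k:\operatorname{dist}(e_k,i)\le2\}$. Let $\mathcal B(\omega)$ be the box of vectors $h$ supported on $I$ with $|h_i|\le\beta_i$.

For $h\in\mathcal B(\omega)$, alter the last preparation stepsize on each edge $i\in I$ by $\pm h_i$, so that its contribution to $y_i$ decreases by $h_i$. The new vector $\omega^h$ still has entries in $(0,M)$.

No comparison changes, by induction over the iterations. Indeed, a comparison on edge $j$ is perturbed only if $j-1$ or $j+1$ was selected earlier. In that case let $k$ be the latest earlier iteration on $\{j-1,j,j+1\}$. The original $|(\Delta y)_j|$ is at least $\rho_k$, while its perturbation is at most $(|h_{j-1}|+|h_{j+1}|)/2\le\rho_k/2$. Thus $Y(\omega^h)=Y(\omega)-h$.

For fixed $h$, the map $\omega\mapsto\omega^h$ is a translation on each set of constant comparison outcomes, and it preserves those outcomes. So it is injective and preserves volume. Consequently,

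$$\mathbb E\big[F(Y)\mathbf 1\{h\in\mathcal B\}\big]\le\mathbb EF(Y+h).$$

Integrate $h$ against the law of $\zeta$. With $\Gamma(\omega)=\mathbb P(\zeta\in\mathcal B(\omega)\mid\omega)$, we obtain

$$\mathbb E[F(Y)\Gamma]\le\mathbb EF(Y+\zeta).\tag{5}$$

**Step 3: the box is large.** Let $\chi(z)=\mathbb P(|Z|\le z)$ for a standard normal $Z$. Each $\rho_k$ determines at most five of the $\beta_i$. Šidák's inequality gives

$$\Gamma\ge\prod_k\chi\big(\rho_k/(2\sqrt r)\big)^5,$$

where $k$ ranges over the at most $(2r+3)L^2$ preparation iterations within distance two of $I$.

The function $\chi^{-1/2}-1$ is decreasing and integrable on $(0,\infty)$. By (4), the conditional mean of $\chi(\rho_k/(2\sqrt r))^{-1/2}$ is at most $1+C\sqrt r/M$. It follows that

$$\mathbb E\,\Gamma^{-1/10}\le\exp(CL^2r^{3/2}/M)=e^{o(\kappa)} .$$

Hence $\Gamma\ge e^{-\kappa}$ w.o.p. By (3) and (5), $\mathbb EF(Y)\le\mathbb P(\Gamma<e^{-\kappa})+4e^{-\kappa}$, which is negligible. ∎

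### A.4 Proof of Lemma 6

Put $\sigma=WL^3/T$ and $W'=3LW$, and let $w$ be the current state minus $u$. By Lemmas 3 and 5, w.o.p. $\|w\|\le W'$ throughout the Rayleigh sweeps. Kill the process if this bound fails. Also condition the Rayleigh stepsizes to be at most $\sigma L$. Their mean remains at least $\sigma$.

Let $\xi=\nabla w$, $p=2L$ and $\Psi=\sum_i\xi_i^p$. An iteration on edge $i$ moves $\xi_i$ and $\xi_{i+1}$ in the direction of each other, except possibly when $|\xi_{i+1}-\xi_i|\le2\|\Delta u\|\le2\sigma$. By Taylor's formula, it increases $\Psi$ by at most

$$-p\lambda\,|\xi_{i+1}^{p-1}-\xi_i^{p-1}|+Cp^2\sigma^2L^2\sum_{j\in\{i,i+1\}}(|\xi_j|+\sigma L)^{p-2}.$$

Summation by parts gives $\Psi\le W'\sum_i|\xi_{i+1}^{p-1}-\xi_i^{p-1}|$.

Put $H=L^3\sqrt{\sigma W'}$. Since $H\ge p\sigma L$, we have $(|\xi_j|+\sigma L)^{p-2}\le e(\xi_j^p+H^p)/H^2$. The expected increase of $\Psi$ in one iteration is therefore at most

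$$-\frac{p\sigma}{2nW'}\,(\Psi-nH^p).$$

Initially $\Psi\le n(2W')^p\le n^{p+1}H^p$. Over $nT$ iterations the contraction factor is at most $e^{-pL^2/6}$. So at the end, the expectation of $\Psi$ on the surviving event is at most $2nH^p$. Markov's inequality gives $\|\xi\|\le2H\lesssim W/\sqrt T$ w.o.p.

For part 2, use part 1 with $W=L^C\gamma sT$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 8

Monotonicity gives $0\le\varphi\le1$, and hence $\mu\le2r+1$. For the lower bound, scale so that $\sigma=1$ and $\Lambda=T'/(2L^4)$.

Put $\ell=\lfloor\sqrt\Lambda/(2L)\rfloor$ and $\varepsilon=L^{-C_0}$. Fix a smooth nonzero $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$. For profiles $\beta\ell^2\chi(\pm i/\ell)$ with $0\le\beta\le\varepsilon$, the error in Lemma 4 is $\tilde O(T'(\varepsilon^2+\ell^{-1/2}))$. If $C_0$ is a sufficiently large constant, this is $o(\varepsilon\ell^3/\sqrt{T'})$.

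Run clipped gossip for $\ell^2$ good sweeps from both $\Lambda f_0$ and $u_i=\varepsilon\ell^2\chi(-i/\ell)$, with the same randomness. The first run dominates the second on the arc $[0,\lfloor n/2\rfloor]$ throughout, for the following reasons:

- initially $u$ vanishes on this arc;
- at $0$, the first run stays above $\Lambda-\ell^2L^2\ge\Lambda/2\ge\|u\|$;
- at $\lfloor n/2\rfloor$, the second run stays zero, by the bound on chain lengths;
- updates inside the arc are monotone.

By Lemma 4 and the local central limit theorem, the second run ends above $\varepsilon\ell^2/C$ on $[0,\ell]$ w.o.p. The first run is nonnegative, so at that time it dominates $C^{-1}\varepsilon\ell^2\chi(i/\ell)$ everywhere.

Apply monotonicity and Lemma 4 for the remaining $T'-\ell^2$ sweeps. W.o.p.,

$$S_{T'}(\Lambda f_0)\ge\frac{\varepsilon\ell^3}{C\sqrt{T'}}\qquad\text{on }[0,\ell].$$

Taking expectations gives $\mu\ge\varepsilon\ell^4/(C\Lambda\sqrt{T'})$, which is $\sqrt{T'}$ up to a power of $L$. ∎

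### B.2 Proof of Lemma 9

Scale so that $s=1$, and let $y^{(j)}$ be the state after stage $j$. All estimates hold w.o.p. By Lemma 8, $\Lambda$ equals $\eta Tb^4$ up to a power of $L$. In particular $\Lambda\ge T$.

**Polish.** Suppose the input at scale $\tau_j$ has $N_{\tau_j}\le s_j$. By Lemmas 1 and 7, the output has

$$N_{\tau_{j+1}}\le Cs_j+s_j\tau_j^{17/35}/\sqrt{\tau_{j+1}}\le(C+1)s_j .$$

The number of scales is bounded. Each scale after the first moves the state by $O(T^{34/35})$. Thus

$$N_b(y^{(1)})\le C,\qquad \|y^{(1)}-P_Ty\|\le CT^{69/70}.\tag{6}$$

**Read.** Call the run with the same edges and no replacements the *reference run*, and let $J$ be its displacement. By Lemma 7(1),

$$J=(P_b-I)y^{(1)}+\tilde O(b^{31/32}).\tag{7}$$

Its sweeps are regular, and its stepsizes sum to at most $b^2$ on each edge. Condition on such a run. The marks are then independent.

Let $\xi_i$ be the sum of the reference signs of the marked iterations on edge $i$. Marking probabilities are proportional to stepsizes, so

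$$\mathbb E\xi=qJ .$$

An arc of $4r+1$ edges contains $\tilde O(b^{-3})$ marks in expectation, and at most $L$ w.o.p. Call a site *crowded* if there are at least two marks within distance $2r$ of it. This has probability $\tilde O(b^{-6})$.

In the actual run, $y^{(2)}=y^{(1)}+z+O(b^2)$, where $z_i$ is $\Lambda$ times the sum of the actual signs of the marked iterations on edge $i$. A mark with no other mark within distance $r$ has the same sign in both runs, because chains in this phase have length at most $L(b+L)<r$.

**Spread.** Put $u=P_by^{(1)}$. Then $\|\Delta u\|\le C$ and $\|u-y^{(1)}\|\le Cb$. Lemma 6(1) applies with $W=2L\Lambda$ at scale $T'$, and gives

$$N_T(y^{(3)})\lesssim1+\Lambda/\sqrt{TT'}\lesssim\Lambda b^{10}/T.\tag{8}$$

Lemmas 5 and 3(2), applied to the same phase, give

$$y^{(3)}=y^{(1)}+\Phi_{T'}z+\tilde O\big(\Lambda T'^{-1/8}+T'\big).\tag{9}$$

The error in (9) is $\tilde O(\Lambda b^{-5})$.

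By Lemma 3(2), restricting $z$ to the arc of radius $r$ around $i$ changes $(\Phi_{T'}z)_i$ by a negligible multiple of $\Lambda$. If $i$ is not crowded, this restriction is zero or a single spike carrying its reference sign. Oddness and rotation invariance now give

$$\big|(\Phi_{T'}z)_i-\Lambda(\varphi*\xi)_i\big|\le2L\Lambda\,\mathbf 1\{i\text{ crowded}\}+\Lambda b^{-5}.\tag{10}$$

**Average.** By (8) and Lemma 7(1), $y^{(4)}=P_Ty^{(3)}+\tilde O(\Lambda b^{-5})$. We apply $P_T$ to (9) and (10), using that its entries are at most $C/\sqrt T$.

Each coordinate of $P_T(\varphi*\xi)$ is a linear form in the independent marks. Its coefficients are $\tilde O(b^{-10})$, and its variance is $\tilde O(b^{-10}\mu qb^2)=\tilde O(b^{-13})$. By Bernstein's inequality, it is within $\tilde O(b^{-6})$ of its mean.

Next, cut the cycle into arcs of length between $r$ and $2r$. Changing the marks in one arc changes a given coordinate of $P_T\mathbf 1_{\rm crowded}$ by $O(r/\sqrt T)=\tilde O(b^{-10})$. These bounds sum to $O(1)$ over the arcs. The bounded differences inequality gives $\|P_T\mathbf 1_{\rm crowded}\|\lesssim b^{-5}$.

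Combining these estimates with the definition of $\Lambda$,

$$y^{(4)}=P_Ty^{(1)}+2\eta T\,\frac{\varphi}{\mu}*\frac{P_TJ}{b}+\tilde O(\eta T/b).$$

Substitute (7), and write $(P_b-I)/b=\Delta\,b^{-1}\int_0^bP_t\,dt$. By Lemma 1, $\|\nabla\Delta P_Ty^{(1)}\|\le C/\sqrt T$. Averaging $\Delta P_Ty^{(1)}$ against $\varphi/\mu$ and $P_t$, for $t\le b$, therefore changes it by $\tilde O(b^{-10})$. Using (6) and $\|\Delta P_T\|\le C/T$, we obtain

$$y^{(4)}=(I+2\eta T\Delta)P_{2T}\,y+\tilde O(\eta Tb^{-1/32}).$$

**Finish.** The main term is $u^*=(I-\eta\mathbf H)e^{-\mathbf H}y$, and $\|\Delta u^*\|\le C(1+\eta)\lesssim\eta$. Lemma 6(2) gives $E_T(y^{(5)}-u^*)\lesssim\eta b^{-1/64}$. This is at most $\eta b^{-1/70}$ for large $n$.

There are boundedly many phases, each of $O(T)$ sweeps. ∎

### B.3 Proof of Lemma 10

Let $N=k-j-1$, and let $\mathcal I$ be the set of integers strictly between $j$ and $k$, with $i$ removed. We first prove that for $\theta\ge0$,

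$$e^{-N\theta}\prod_{l\in\mathcal I}|1-\eta_l\theta|\le C\exp(-N\theta^{1/a}/C).\tag{11}$$

We use two counting facts about the sequence $u_l$.

- Each dyadic subinterval of $[0,1)$ of length $2^{-p}$ corresponds to one residue class modulo $2^p$. It therefore contains $N2^{-p}+O(1)$ of the points $u_l$, $l\in\mathcal I$.
- Since $i$ has been removed, at most $N2^{-p}$ elements of $\mathcal I$ are divisible by $2^p$. Hence $\#\{l\in\mathcal I:u_l\le z\}\le2Nz$ for every $z>0$.

Put $u=(\kappa_0\theta)^{1/a}$, $f(z)=\log|1-z^{-a}|$ and $\bar f(z)=\log(1+z^{-a})$. The logarithm of the product in (11) is $\Sigma=\sum_{l\in\mathcal I}f(u_l/u)$.

The function $\bar f\ge f$ is decreasing and integrable. By the second counting fact, the terms with $u_l\le hu$ contribute at most $2Nu\int_0^h\bar f$. In particular, $\Sigma\le C_1Nu$.

Substituting $t=z^{-a}$ and integrating by parts gives the classical integral

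$$\int_0^\infty f(z)\,dz=\text{p.v.}\!\int_0^\infty\frac{t^{-1/a}}{t-1}\,dt=\pi\cot(\pi/a),$$

which is negative because $1<a<2$. Choose $h<1<H$ such that

$$2\int_0^h\bar f+\int_h^H\max\{f,-H\}<0 .$$

Suppose $u\le1/H$. The terms with $u_l>Hu$ are nonpositive. By the first counting fact, the points $u_l/u$, each given weight $1/(Nu)$, equidistribute on $[h,H]$ as $Nu\to\infty$, uniformly in $\mathcal I$ and $u$. Hence $\Sigma\le-Nu/C$ once $Nu$ exceeds a constant. For smaller $Nu$ we have $\Sigma\le C$.

If $u>1/H$, then $N\theta\ge(C_1+1)Nu$ for a sufficiently small $\kappa_0$. This proves (11).

The eigenvalue of $\mathbf H$ at frequency $\xi\in(-\pi,\pi]$ is $\theta=2T(1-\cos\xi)\ge T\xi^2/C$. By (11), the Fourier multiplier of $\mathbf HQ_{j,k}$ is bounded by

$$CB_0\exp\big(-N(T\xi^2)^{1/a}/C\big),\qquad B_0=N^{-a}+v_iN^{-2a},$$

and it vanishes at $\xi=0$. By Parseval's identity, the convolution kernel has squared $\ell_2$ norm at most $CB_0^2/(\sqrt T N^{a/2})$. Its $\ell_1$ norm within distance $LN\sqrt T$ of the origin is thus at most

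$$CB_0\sqrt{LN^{1-a/2}}\le CB_0\sqrt L\,n^{1-a/2}.$$

The operator is also a polynomial of degree $N+1$ in $\Delta$, with coefficient sum at most $n^{CN}$, times $P_{2NT}$. So the rest of the kernel has $\ell_1$ norm at most $n^{CN}e^{-L^2N/C}$, which is negligible.

Finally, $B_0\le C[g(k-j)+v_ig(i-j)g(k-i)]$. The lemma follows for large $n$. ∎

### B.4 Proof of Theorem 11

We first show that

$$G_K\le2K^{-a}.\tag{12}$$

By (1), $G_K$ is a sum over increasing integer paths from $0$ to $K$. A jump of length $l$ has weight $g(l)$, and an interior point $j$ has weight $v_j/L$.

Let $A_p$ be the least constant with the following property. Between any two multiples $j<k$ of $2^p$, the paths whose interior points all have $\nu<p$ have total weight at most $A_p\,g(k-j)$. Then $A_0=1$. Since $a>1$,

$$\sum_{j<l<k,\ 2^p\mid l}2^{ap}g(l-j)g(k-l)\le Cg(k-j).$$

Cutting paths at the interior points with $\nu=p$ gives $A_{p+1}\le A_p/(1-CA_p/L)$. Thus $1/A_p\ge1-Cp/L$. Taking $p=\log_2K=O(\log n)$ proves (12).

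Consider an epoch that starts with $\|\nabla y\|\le R$. Subtract a constant from $y$ so that it vanishes at one coordinate. Then $E_T(y)\le Y:=nR/T$.

Let $y^k$ be the state before long step $k$. Let $w^0=y^1$, and let $w^j$ be the error of long step $j$. Then

$$y^k=\sum_{j=0}^{k-1}Q_{j,k}w^j .$$

We prove by induction that $N_T(y^k)\le AYG_k$ for $k\le K$, w.o.p. This is the bound passed to Algorithm 2.

Suppose it holds before all earlier steps. Lemma 9 gives $E_T(w^j)\le b^{-1/70}AYv_jG_j$ for $0<j<k$. Our parameters satisfy $b^{-1/70}A\le1/L$. So (1) gives

$$U_l:=\sum_{j<l}g(l-j)E_T(w^j)\le YG_l\qquad(l\le k).$$

For $j=k-1$ use $N_T\le E_T$. For smaller $j$ use $N_T\le\|\Delta\,\cdot\|$ and Lemma 10. This yields

$$N_T(y^k)\le n^{2-a}\Big[U_k+\sum_{0<i<k}v_iU_i\,g(k-i)\Big]\le n^{2-a}(1+L)YG_k\le AYG_k,$$

which completes the induction. There are only polynomially many steps, so the total failure probability is negligible.

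By Lemma 1, (12) and $K^a\ge n^2$,

$$\|\nabla y^K\|\le\frac{2An^2R}{TK^a}\le\frac{2AR}{T}\le\frac R2 .$$

The epoch uses $O(nTK)=O(n^{1+2/a+\delta/2})$ iterations, which is at most $n^{2+\delta}$ for large $n$. A union bound over epochs proves the first assertion.

For the second, (1) and (12) imply $G_k\le2L$ for $k\le K$. Hence every stepsize has fourth moment at most $n^CR^4$. The error is always at most $R$ plus the sum of the stepsizes used. By Cauchy–Schwarz, the failure event contributes a negligible multiple of $R^2$ to the mean squared error. Enlarge $p_n$ accordingly. ∎

### B.5 Proof of Theorem 13

Take $c$ standard Gaussian. By linearity, $\mathbb E\|x^k-\bar c\mathbf 1\|_2^2\le1/2$. Fix a realization of $(\omega_t)$ for which this bound still holds.

For $l\ne0$, let $V_l$ be the expected squared modulus of the $l$th unitary Fourier coefficient of $x$. Each $V_l$ starts at $1$ and ends at most $1/2$. Put $\theta_l=2-2\cos(2\pi l/n)$. Averaging over the selected edge shows that an iteration with parameter $\omega$ multiplies $V_l$ by

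$$\rho_l=1-2\tau_l+\frac{\tau_l^2}{q_l},\qquad \tau_l=\frac{\omega\theta_l}{n},\qquad q_l=\frac{\theta_lV_l}{\sum_j\theta_jV_j}.$$

We have $\rho_l\ge1-\min\{2|\tau_l|,q_l\}$, so all $V_l$ stay positive. For $0<l<n/2$, symmetry gives $q_l=q_{-l}\le1/2$. Therefore

$$\log\rho_l\ge-4\min\{|\tau_l|,q_l\}.$$

Fix a real $B\in[2,n/4]$ and consider the band $B/2<l\le B$. Put $h=|\omega|/n^3$. On this band, $|\tau_l|$ is comparable to $hB^2$. At least half of its indices have $q_l\le C/B$. If $hB^3$ exceeds a large constant, these indices have $q_l\le|\tau_l|/4$, and so $\rho_l\ge1+2|\tau_l|$. In all cases, therefore,

$$\sum_{B/2<l\le B}\log\rho_l\ge\frac BC\min\{1,hB^2\}-C\min\{1,hB^3\}.$$

Summed over all iterations, the left side is at most $-B/C$. Define $\mathcal A(z)=\sum_t\min\{|\omega_t|/n^3,z\}$. Dividing by $B^3$ gives

$$\mathcal A(B^{-2})+B^{-2}\le C\,\mathcal A(B^{-3}).$$

Start at $B=n/4$, and repeatedly replace $B$ by $B^{2/3}$. After $O(\log\log n)$ replacements, $B\in[2,3)$. Chaining the inequalities yields

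$$\tfrac19\le C^{O(\log\log n)}\mathcal A(64/n^3)\le(\log n)^{C}\,k/n^3 .\qquad∎$$

## Appendix C: Notation Glossary

| Symbol | Meaning |
|---|---|
| $x$, $y$ | primal and dual states, $x=\bar c\mathbf 1+\nabla y$ |
| $\Delta$, $P_t$ | half the second difference, and its heat semigroup |
| $S_t$, $\Phi_t$ | $t$ sweeps of clipped gossip, and their mean |
| $N_T$, $E_T$ | smoothness seminorm and error norm |
| $L$ | $\lceil\log^2n\rceil$ |
| $b$, $T'$, $T$ | reading, spreading and averaging time scales |
| $\Lambda$, $\varphi$, $\mu$ | spike height, normalized bump, and its mass |
| $\mathbf H$, $\eta_k$ | $-2T\Delta$, and the length of long step $k$ |
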